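# The Cost of Faithfulness: Exact Query Bounds for Explanations of Differentiable Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Potyka, Yin and Toni showed that a qualitatively faithful feature attribution cannot contradict the signs of the gradient, and that a quantitatively faithful one must equal the gradient. We ask how much cheaper the signs are than the gradient when the classifier is a black box. For classifiers with $k$ features whose logit is a polynomial of degree at most $p$, the gradient costs $pk$ evaluations. We prove that, for bounded coefficients and non-zero partial derivatives, the optimal expected cost of the signs is exactly

$$k+(p-1)\left(1+\tfrac12+\dots+\tfrac1k\right).$$

The lower bound covers all adaptive randomised methods with arbitrary query points and exact answers. If a fixed probability of failure is allowed, the cost is still $k+(1+o(1))(p-1)\ln k$, and we determine the next term. The saving needs both randomisation and adaptivity. Deterministic methods need $pk$ evaluations, and the best success probability of a non-adaptive method with $m\le pk$ evaluations is exactly $2^{\lfloor m/p\rfloor-k}$.

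## 1 Introduction

Many classifiers that support decisions can be inspected only by submitting inputs and reading off predictions. Model-agnostic attribution methods such as LIME [12] and SHAP [8] turn these predictions into one score per feature. The scores should be faithful to the classifier, and obtaining them should take few predictions.

For differentiable classifiers, Potyka, Yin and Toni [11] formalised two levels of faithfulness.

**Qualitative Faithfulness:** the sign of a score tells in which direction the output moves when the feature is slightly increased.

**Quantitative Faithfulness:** the scores predict the change of the output to first order.

They proved that *Gradient-scoring* has both properties, that the first essentially fixes the signs of the scores, and that the second fixes their values. They also recommend Gradient-scoring for its speed, and approximate it by symmetric difference quotients, which use $2k$ evaluations for $k$ features. Their results leave little room for better scores. They leave open whether equally faithful scores can be obtained more cheaply.

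We answer this question for classifiers whose logit is a polynomial of degree at most $p$. Both running examples of [11] have this form: logistic regression has $p=1$, and their non-monotonic classifier has $p=2$. Let $H_k=\sum_{i=1}^k1/i$.

We give a qualitatively faithful method that uses at most $k+(p-1)H_k$ evaluations in expectation (Proposition 2). Our main result is that no method does better, for any $k$ and $p$ (Proposition 6). The reason is a further link between the two notions of faithfulness. In the worst case, a method that only has to find signs must still determine about $\ln k$ directional derivatives *exactly* (Proposition 5).

We also find the exact optimum for logistic regression, for non-adaptive methods and for deterministic methods (Propositions 7 and 8). In these cases, treating the features one at a time is optimal.

## 2 Related Work

Bilodeau et al. [3] show that complete and linear attribution methods can fail to beat random guessing at inferring local behaviour, and suggest querying the model directly.

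The task closest to ours is the gradient sign estimation problem of Al-Dujaili and O'Reilly [2]. They solve it with $O(k)$ queries, assuming that finite differences approximate derivatives well. They also quote a lower bound of $k/\log_2(k+1)$ for a different oracle, which returns Hamming distances. We prove exact bounds for function values, and account for the cost of finding a step at which finite differences can be trusted.

Lower bounds for gradient estimation are known for noisy values [1, 7] and for comparisons [13]. They limit the information in one answer, which is not possible in the same way for exact real numbers. For ranking feedback, Pan, Xia and Chan [10] hide information about the gradient behind sufficiently large curvature. Our lower bound uses a related idea, with exact answers and $k$ nested scales.

Three ingredients come from earlier work.

1. Proposition 1 adapts the Hilbert function method of Carlini et al. [4] for Waring rank. The proof of their Proposition 4.4, applied to $x_0^{p-1}(x_1^2+\dots+x_k^2)$, essentially contains the bound $pk$ for exact gradient formulas. We do not claim that bound as new.
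2. Proposition 2 uses the fact that a randomly ordered list has $H_k$ running minima on average. Chan [5] used this to replace most expensive evaluations by cheap tests.
3. Proposition 9 uses the stopping rule of sequential compressed sensing [9].

To our knowledge, the lower bounds for signs and the separation between the two notions of faithfulness are new.

## 3 Preliminaries

We translate the input to be explained to $0\in\mathbb R^k$. Let $V$ be the space of real polynomials in $k$ variables of degree at most $p$ without constant term. We consider classifiers

$$C(z)=\phi(\beta+P(z)),\qquad P(z)=g^\top z+Q(z)\in V,$$

where $\phi$ is the logistic function and $Q$ collects the monomials of degree at least two. The prediction $C(0)$ is given, so evaluating $C$ is equivalent to evaluating $P$. The Gradient-scores are $\nabla C(0)=\phi'(\beta)g$.

We call the classifier *admissible* if all coefficients of $P$ lie in $(-1,1)$ and all $g_i$ are non-zero. This restriction only strengthens lower bounds. Section 4.6 relaxes it for the upper bounds.

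**Definition 1 (Faithfulness at the Input).** A score vector $s$ is *qualitatively faithful* if $\operatorname{sgn}s_i=\operatorname{sgn}g_i$ for all $i$. It is *quantitatively faithful* if $s=\nabla C(0)$.

For admissible classifiers, these conditions are equivalent to strong local qualitative faithfulness and local quantitative faithfulness [11, Definitions 2 and 4] at the input $0$. We use the strong version because the zero vector satisfies the weak one.

**Definition 2 (Black-box Method).** A *method* draws a random seed, queries $P$ at a sequence of points in $\mathbb R^k$, and returns a score vector. All its decisions are measurable functions of the seed and the earlier answers. It is *deterministic* if it ignores the seed, and *non-adaptive* if the query points depend only on the seed.

A query at $z$ is the linear functional $P\mapsto P(z)$ on $V$. If it is a linear combination of earlier queries, its answer is already known. In lower bounds we therefore assume that the queries are linearly independent, so there are at most $\dim V$ of them. We also extend the method arbitrarily so that it is defined for all real answers.

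For the set $Z$ of points queried so far, let

$$U=\{u\in\mathbb R^k:\ P\mapsto u^\top g\text{ is a linear combination of the queries}\}.$$

Thus $U$ consists of the directions in which the derivative is known exactly. At the end of a run, we write

$$N=|Z|,\qquad r=\dim\operatorname{span}Z,\qquad j=\dim U.$$

Considering linear $P$ shows that $U\subseteq\operatorname{span}Z$, so $j\le r$. Each exact direction costs $p-1$ additional queries, however the points are arranged.

**Proposition 1.** $N\ge r+(p-1)j$. *In particular, $N\ge pj$.*

*Proof.* The claim is clear if $p=1$ or $j=0$, so assume otherwise. Since $0\notin Z$, we can choose a linear form $\ell$ that vanishes at no point of $Z$ and is not identically zero on $U$. Let $F_d$ be the space of restrictions to $Z$ of all polynomials of degree at most $d$, including constants.

Suppose that $f$ has degree at most $p-1$ and vanishes on $Z$. Then $\ell f\in V$ vanishes on $Z$, so $0=u^\top\nabla(\ell f)(0)=\ell(u)f(0)$ for all $u\in U$. Hence $f(0)=0$. Now $f\in V$, so also $u^\top\nabla f(0)=0$ for $u\in U$. Therefore

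$$\Psi(f|_Z)=\big(f(0),\ \nabla f(0)|_U\big)\in\mathbb R\oplus U^*$$

is well defined on $F_{p-1}$. It is surjective on each $F_d$ with $1\le d\le p-1$.

The linear forms span $r$ dimensions of $F_1$, and the first component of $\Psi$ separates the constant $1$ from them. So $\dim F_1=r+1$.

For $2\le d\le p-1$, the subspace $\ell F_{d-1}\subseteq F_d$ has the same dimension as $F_{d-1}$, and $\Psi$ maps it onto a line. Its codimension is thus at least $j$. This gives $\dim F_{p-1}\ge r+1+(p-2)j$.

Finally, $f|_Z\mapsto\nabla f(0)|_U$ maps $V|_Z$ onto $U^*$ and maps its subspace $\ell F_{p-1}$ onto a line. Hence $N\ge\dim V|_Z\ge\dim F_{p-1}+j-1\ge r+(p-1)j$. ∎

We handle adaptivity with a standard form of Fubini's theorem. Suppose that a deterministic procedure observes $y_t=\mu_t^\top c+\nu_t$ for an unknown vector $c$. The $\mu_t$ are linearly independent, and $\mu_t$, $\nu_t$ and the decision to stop depend measurably on the earlier answers. The vectors that produce a final answer sequence $y$ form an affine subspace $A_y$. For measurable $f\ge0$ and a measurable set $E$ of final sequences,

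$$\int_{\{c\,:\,y(c)\in E\}}f(c)\,dc=\int_E J(y)\Big(\int_{A_y}f\Big)\,dy.\tag{1}$$

Here $J(y)$ is the inverse square root of the Gram determinant of the $\mu_t$, and $dy$ is Lebesgue measure on sequences of each length. The formula follows by induction, since each measurement slices the current affine subspace into parallel hyperplanes.

Finally, let $R_n$ be a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$, and let $R_0=0$. Then $\mathbb E R_n=H_n$. The index of the last non-zero summand is uniform, so $R_n$ is distributed as $1+R_I$ with an independent $I$ uniform on $\{0,\dots,n-1\}$. Distances between distributions are total variation distances.

## 4 Qualitative Faithfulness

In this section, a run *succeeds* if its output is qualitatively faithful.

### 4.1 Faithfulness and Finite Differences

One difference quotient per feature gives the right signs if the step is small enough. The difficulty is that the method does not know what is small enough.

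**Example 1.** Fix a step $0<h\le1$ and let $P(z)=-\frac h4z+\frac12z^2$. The classifier decreases at $0$, but $P(h)=h^2/4>0$. A second query at $-h$ cancels the quadratic term and reveals $g$. Doing this for every feature doubles the cost.

In general, $p$ queries at distinct non-zero points of the $i$-th axis determine $g_i$ by interpolation. We call this *resolving* feature $i$. It is enough to resolve a few features and let them set the step for the others.

**Definition 3 (Record-scoring).** Visit the features in uniformly random order and resolve the first. Whenever a feature $i$ is resolved, give it the score $\operatorname{sgn}g_i$ and set $h=|g_i|/(9p)$. For each feature $i$ after the first, query $P(he_i)$, where $e_i$ is the $i$-th unit vector.

1. If $|P(he_i)|>2ph^2$, the feature *passes* and receives the score $\operatorname{sgn}P(he_i)$.
2. Otherwise it *fails*, and is resolved with $p-1$ further queries.

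**Proposition 2.** *Record-scoring always succeeds on admissible classifiers. Its number of queries is stochastically dominated by $k+(p-1)R_k$.*

*Proof.* For $0<h\le1$ we have $|P(he_i)-g_ih|\le ph^2$. So passing features receive the right sign, and the set $F(h)$ of all features that would fail at step $h$ satisfies

$$\{i:|g_i|\le ph\}\subseteq F(h)\subseteq\{i:|g_i|\le3ph\}.\tag{2}$$

Let $F$ be the set of all features at the start, and $F(h)$ afterwards. When $i\in F$ is resolved, every $l$ in the new set $F'$ has $|g_l|\le|g_i|/3$. By (2), $F'\subseteq F\setminus\{i\}$.

By induction, the next feature to be resolved is always the first element of $F$ in the random order, and it is uniform in $F$ given the previously resolved features. Since $F'$ contains only elements of $F$ with smaller $|g_l|$, its size is stochastically dominated by the uniform distribution on $\{0,\dots,|F|-1\}$. The recursion for $R_n$ shows that the number of resolved features is dominated by $R_k$. Each resolved feature costs $p$ queries and each other feature costs one. ∎

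For $p=2$ and $k=1000$, the expected cost is below $1008$, compared with $2000$ for symmetric differences.

By Proposition 1, a matching lower bound needs two facts. The query points must span $\mathbb R^k$, and $j$ must be as large as $R_k$. We prove them in turn, for a common distribution of classifiers.

### 4.2 Faithfulness and Linear Measurements

A real number can encode many signs, so it is not obvious that $k$ signs require $k$ measurements. We show that they do when the magnitudes are spread over many scales. Let $K_t=(-t,t)^k$ and

$$\rho_a(w)=\prod_{i=1}^k\frac a2|w_i|^{a-1}.$$

The integral of $\rho_a$ over $K_t$ is $t^{ak}$, so $\rho_a$ is a probability density on $K_1$.

**Proposition 3.** *For every $k$ and $\epsilon>0$ there is $a\in(0,\frac14]$ with the following property. Let $w$ have density $\rho_a$ on $K_1$. If a procedure adaptively takes a possibly random number $r$ of linearly independent linear measurements of $w$ and returns $s$, then*

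$$\mathbb E\big[2^{k-r}\,\mathbf 1\{\operatorname{sgn}s=\operatorname{sgn}w\}\big]\le1+\epsilon.$$

*Proof.* We may fix the seed. Let $0<\eta\le1/(4k)$. We show that every affine subspace $A$ of dimension $d$ and every open orthant $O$ satisfy

$$2^d\int_{A\cap O\cap K_1}\rho_a\le\theta\int_{A\cap K_3}\rho_a,\qquad\theta=(1+2k\eta)^k+\frac{4k\,16^k a}{\eta}.\tag{3}$$

By (1), the expectation is then at most $\theta\,3^{ak}$. Choosing first $\eta$ and then $a$ small proves the claim. The case $d=0$ of (3) is trivial, so let $d\ge1$.

*Choice of coordinates.* Let the columns of a $k\times d$ matrix $B$ span the directions of $A$, and let $B_S$ be its submatrix with rows in $S$. For $w\in A$ without zero coordinates, choose a $d$-element set $S$ that maximises

$$\frac{|\det B_S|}{\prod_{i\in S}|w_i|}.\tag{4}$$

For $i\in S$, let $b^i$ be the direction of $A$ whose $i$-th coordinate is $1$ and whose other coordinates in $S$ are $0$. Consider the matrix

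$$\Gamma_S(w)=\big(b^i_l\,w_i/w_l\big)_{l\notin S,\ i\in S}.$$

Replacing $S$ by $S'$ multiplies (4) by the absolute value of the minor of $\Gamma_S(w)$ with rows $S'\setminus S$ and columns $S\setminus S'$. So all entries have absolute value at most $1$ for a maximiser. Conversely, if all entries have absolute value below $1/k$, then all non-empty minors have absolute value below $1$, and $S$ is the unique maximiser.

Call $w\in A\cap O\cap K_1$ *good* if all entries of $\Gamma_S(w)$ have absolute value at most $\eta$, and *bad* otherwise.

*Good points.* For good $w$ and $T\subseteq S$, let $w^T=w-2\sum_{i\in T}w_ib^i$. This negates the coordinates in $T$ and keeps those in $S\setminus T$. Every other coordinate is multiplied by a factor in $[1-2k\eta,1+2k\eta]\subseteq[\frac12,\frac32]$. Hence $w^T\in A\cap K_3$ and $\rho_a(w^T)\ge(1+2k\eta)^{-k}\rho_a(w)$.

The entries of $\Gamma_S(w^T)$ have absolute value at most $2\eta<1/k$, so $w^T$ determines $S$. Comparing its signs with $O$ determines $T$. For fixed $S$ and $T$, the map $w\mapsto w^T$ is an affine involution of $A$, and thus preserves volume. Every good point has $2^d$ images, and no image arises twice. Therefore

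$$2^d\int_{\text{good}}\rho_a\le(1+2k\eta)^k\int_{A\cap K_3}\rho_a.$$

*Bad points.* Every bad point has a *type* $(S,i)$ with $i\in S$, meaning that $|b^i_lw_i|\le|w_l|$ for all $l$, and $|b^i_lw_i|>\eta|w_l|$ for some $l\ne i$. There are at most $k2^k$ types.

Fix a type and a line in $A$ with direction $b^i$ that contains a bad point of this type. Parametrise the line by $t=w_i$. The other non-constant coordinates have the form $w_l=b^i_l(t-t_l)$. Up to a positive constant, the density on the line is

$$|t|^{a-1}\prod_l|t-t_l|^{a-1}.$$

If $t^*$ is a bad point of this type, then the whole segment $|t|\le|t^*|$ lies in $K_3$, because on it $|w_l(t)|\le|w_l(t^*)|+2|b^i_lt^*|\le3|w_l(t^*)|$.

We claim that the bad points of this type on the line carry at most $4^{k+1}a/\eta$ times the mass of the line inside $K_3$. Let $\Delta=\min_l|t_l|$. If $\Delta=0$, the latter mass is infinite. Otherwise put $\tau=\eta\Delta/2$, and let $G$ be the product of the $|t_l|^{a-1}$ with one index attaining $\Delta$ omitted.

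A bad $t$ satisfies $|t-t_l|\ge|t|$, and hence $|t-t_l|\ge|t_l|/2$, for every $l$. For some $l$ it also satisfies $|t|>\eta|t-t_l|\ge\tau$. So the bad mass is at most

$$2^kG\int_{|t|>\tau}|t|^{2a-2}\,dt\le2^{k+2}G\,\tau^{2a-1}.$$

The segment $|t|\le\tau$ lies in $K_3$, and on it $|t-t_l|\le2|t_l|$. Its mass is therefore at least $2^{-k}G\Delta^{a-1}\cdot2\tau^a/a$. The ratio of the two bounds is $2^{2k+1}a(\eta/2)^{a-1}\le4^{k+1}a/\eta$, as claimed.

Integrating over parallel lines, summing over types and multiplying by $2^d\le2^k$ gives the second term of $\theta$. ∎

### 4.3 Faithfulness and Exact Derivatives

We next show that sufficiently small partial derivatives stay invisible until the queries cancel all other coefficients exactly.

**Definition 4 (Exposure).** For a set $T$ of features, let $\mathbb R^T$ be the space of vectors supported on $T$. A query *exposes* $T$ if it is the first after which $U\cap\mathbb R^T\ne\{0\}$. The *view* $\Lambda_T$ consists of the seed and the answers received before that query, or all answers if $T$ is never exposed.

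The view determines whether $T$ is exposed. It also determines the exposing query if there is one, and the output otherwise.

**Proposition 4.** *Fix a method and a set $T$. Let the coefficients $(g_i)_{i\in T}$ be given by a fixed $v\in\mathbb R^T$. Let the vector $c$ of all other coefficients have a lower semicontinuous density $f$. As $v\to0$, the distribution of $\Lambda_T$ converges in total variation to its distribution for $v=0$.*

*Proof.* Fix the seed. The queries answered in the view remain linearly independent as functionals of $c$ alone. Indeed, a non-trivial combination that does not involve $c$ would give a non-zero vector in $U\cap\mathbb R^T$.

So (1) applies, with offset $\nu_t=v^\top z_t$ for the query point $z_t$. The set of possible answer sequences $y$ and the factor $J(y)$ do not depend on $v$. The affine subspace for $v$ is the subspace $A_y$ for $0$, translated by $M_yv$ for some matrix $M_y$. The answers therefore have density

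$$q_v(y)=J(y)\int_{A_y}f(c+M_yv)\,dc.$$

Fatou's lemma gives $\liminf_{v\to0}q_v(y)\ge q_0(y)$. The distance $\int(q_0-q_v)_+\,dy$ thus tends to $0$ by dominated convergence. A second application of dominated convergence averages over the seed. ∎

We use the following random classifier. Let $w$ have density $\rho_a$ on $K_1$, let $\pi$ be a uniform permutation of the features, and let each coefficient of $Q$ be uniform in $(-1,1)$, all independently. Given scales $1\ge\sigma_1\ge\dots\ge\sigma_k>0$, put

$$g_{\pi(n)}=\sigma_nw_{\pi(n)}\qquad(n=1,\dots,k).\tag{5}$$

This classifier is almost surely admissible.

The scales must be chosen after the method. Against any fixed distribution of admissible classifiers, $k$ difference quotients with a tiny step succeed with probability close to one.

**Proposition 5.** *For every method, every $a\in(0,\frac14]$ and every $\epsilon>0$, there are scales for which the run on (5) has the following property. There is a random variable $R\in\{0,\dots,k\}$ whose distribution is within $2k\epsilon$ of that of $R_k$, and there are events $B_1,\dots,B_k$, such that*

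1. *$j\ge R-d+1$ outside $B_d$, and*
2. *$\Pr[\text{success and }B_d]\le2^{-d}\Pr[B_d]+2\epsilon$.*

*Proof.* For $0\le n<k$, let $T_n=\{\pi(n+1),\dots,\pi(k)\}$ and

$$Y_n=\big(\pi(1),\dots,\pi(n),\Lambda_{T_n}\big).$$

*Choice of scales.* Put $\sigma_0=1$ and suppose that $\sigma_1,\dots,\sigma_n$ have been chosen. Each value of $(\pi(1),\dots,\pi(n))$ determines the set $T_n$ and the density of all coefficients other than $(g_i)_{i\in T_n}$. This density is lower semicontinuous if we read $|0|^{a-1}$ as $\infty$ inside its open box of support.

There are finitely many such values. By Proposition 4, we can choose $\sigma_{n+1}\in(0,\sigma_n]$ so that, for each of them, every $v$ with $\|v\|_\infty\le\sigma_{n+1}$ changes the distribution of $\Lambda_{T_n}$ by at most $\epsilon$ from that for $v=0$.

Under (5), all $i\in T_n$ have $|g_i|\le\sigma_{n+1}$. Define the *$n$-th ideal experiment* by replacing these $g_i$ with $0$. Conditioning on $\pi$ and $(w_i)_{i\in T_n}$ shows that the joint distribution of

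$$\big(Y_n,\ \pi,\ (w_i)_{i\in T_n}\big)$$

differs by at most $\epsilon$ between the real and the ideal experiment. In the ideal experiment, given $Y_n$, the feature $\pi(n+1)$ is uniform in $T_n$ and the signs of $(w_i)_{i\in T_n}$ are uniform.

*The variable $R$.* If $T_n$ is exposed, let $i_n$ be the least index at which some vector of $U\cap\mathbb R^{T_n}$ is non-zero just after the exposing query. Otherwise let $i_n=\min T_n$. In both cases $i_n$ lies in $T_n$ and is a function of $Y_n$. Put

$$X_n=\mathbf 1\{\pi(n+1)=i_n\},\qquad R=X_0+\dots+X_{k-1}.$$

For $n'<n$ we have $T_n\subseteq T_{n'}$, so $T_{n'}$ is exposed no later than $T_n$. Hence $Y_n$ determines $Y_{n'}$ and $\pi(n'+1)$, and therefore $X_{n'}$.

In the $n$-th ideal experiment, $X_n$ is a Bernoulli variable with mean $1/(k-n)$ that is independent of $Y_n$. So in the real experiment, $(X_0,\dots,X_n)$ is within $2\epsilon$ of $(X_0,\dots,X_{n-1})$ extended by an independent such variable. Summing over $n$ shows that $R$ is within $2k\epsilon$ of $R_k$.

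*The events $B_d$.* Let $B_d$ be the event that $T_{k-d}$ is never exposed. Outside $B_d$, all $T_n$ with $n\le k-d$ are exposed. Each such $n$ with $X_n=1$ gives a vector in $U$ that vanishes at $\pi(1),\dots,\pi(n)$ but not at $\pi(n+1)$. These vectors are linearly independent. Only $d-1$ indices $n$ exceed $k-d$, which proves item 1.

The event $B_d$, and the output on this event, are functions of $Y_{k-d}$. Success requires the output to match the $d$ signs of $(w_i)_{i\in T_{k-d}}$. In the ideal experiment, this has conditional probability at most $2^{-d}$. Passing to the real experiment changes each of the two probabilities involved by at most $\epsilon$, which proves item 2. ∎

Informally, each exact derivative lets the method see one smaller scale. Since the method cannot tell the invisible features apart, it can do no better than to pick one of them at random.

### 4.4 The Optimal Number of Queries

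We can now prove the main result.

**Proposition 6.** *Let $k,p\ge1$.*

1. *Among methods that succeed almost surely on every admissible classifier, the least worst-case expected number of queries is exactly*
$$k+(p-1)H_k.$$
2. *Let $\alpha(m)$ be the supremum, over methods with at most $m$ queries, of the worst-case success probability on admissible classifiers. For all $1\le d\le k$,*
$$\Pr[k+(p-1)R_k\le m]\ \le\ \alpha(m)\ \le\ \Pr[k+(p-1)R_k\le m+p(d-1)]+2^{1-d}.$$

*Proof.* Record-scoring, cut off after $m$ queries for item 2, gives the achievability in both items.

For the converse, fix a method and $\epsilon>0$. Take $a$ from Proposition 3 and then the scales from Proposition 5. Given $\pi$ and $Q$, each query is a linear measurement of $w$ with a known offset, and these measurements have rank $r$. After discarding those that depend linearly on earlier ones, Proposition 3 gives

$$\mathbb E\big[2^{k-r}\,\mathbf 1\{\text{success}\}\big]\le1+\epsilon.\tag{6}$$

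For item 1, success has probability one. Since $2^{k-r}\ge1+k-r$, (6) gives $\mathbb E r\ge k-\epsilon$. Proposition 5 with $d=1$ gives $\Pr[B_1]\le4\epsilon$, and hence

$$\mathbb E j\ge\mathbb E R-4k\epsilon\ge H_k-(2k^2+4k)\epsilon.$$

By Proposition 1, $\mathbb E N\ge\mathbb E r+(p-1)\mathbb E j$. The worst-case expected cost is at least this average, and $\epsilon$ is arbitrary.

For item 2, (6) bounds the probability of success with $r\le k-d$ by $(1+\epsilon)2^{-d}$. The probability of success within $B_d$ is at most $2^{-d}+2\epsilon$. In every other successful run,

$$m\ge N\ge(k-d+1)+(p-1)(R-d+1)=k+(p-1)R-p(d-1).$$

Replacing $R$ by $R_k$ changes the probability of this inequality by at most $2k\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

The variable $R_k$ is a sum of independent indicators with mean and variance $\ln k+O(1)$, so it is asymptotically normal by Lindeberg's theorem [6]. Take $d=\lceil(\ln k)^{1/4}\rceil$ in item 2. For $p\ge2$ and any fixed $\gamma\in(0,1)$, the least budget that guarantees success probability $\gamma$ is then

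$$k+(p-1)\Big(\ln k+\big(\Phi^{-1}(\gamma)+o(1)\big)\sqrt{\ln k}\Big)\qquad(k\to\infty),\tag{7}$$

where $\Phi$ is the standard normal distribution function. The $o(1)$ is uniform in $p$ because $p/(p-1)\le2$. In particular, the term $(p-1)\ln k$ remains even if the method may fail in 99% of its runs.

### 4.5 Adaptivity and Randomisation

The standard versions of LIME and Kernel SHAP choose their sample points without looking at the answers. No choice of sampling distribution or surrogate model allows such a method to match Record-scoring when $p,k\geq 2$.

**Proposition 7.** *For non-adaptive methods with at most $m\le pk$ queries, the best worst-case success probability is exactly $2^{\lfloor m/p\rfloor-k}$. For logistic regression ($p=1$), the value $2^{m-k}$ is also optimal among adaptive methods.*

*Proof.* Resolving $\lfloor m/p\rfloor$ features and guessing the other signs attains the value. For $p=1$, the converse is Proposition 3 with $g=w$.

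For $p\ge2$, fix a non-adaptive method and $\epsilon>0$. Draw $w$ as in Proposition 3 and $Q$ uniformly, and let $g=\sigma w$. The seed determines $Z$ and $U$. Write $w=w'+w''$ with $w'\in U$ and $w''\perp U$.

If a combination $\sum_z\lambda_zP(z)$ of the queries vanishes on all monomials of degrees $2,\dots,p$, then $\sum_z\lambda_zz\in U$, so $\sum_z\lambda_zz^\top w''=0$. By linear duality, some combination $D$ of these monomials agrees with $z\mapsto z^\top w''$ on $Z$. The answers are therefore those of the polynomial $\sigma z^\top w'+(Q+\sigma D)(z)$.

For fixed seed and $w$, the distribution of $Q+\sigma D$ converges to that of $Q$ as $\sigma\to0$. By dominated convergence, the success probability differs by $o(1)$ from the probability of returning $\operatorname{sgn}w$ when run on $\sigma z^\top w'+Q(z)$. Given the seed and $Q$, that run depends on only $j$ linear measurements of $w$, and $j\le\lfloor m/p\rfloor$ by Proposition 1. Proposition 3 bounds the probability by $(1+\epsilon)2^{\lfloor m/p\rfloor-k}$. Let $\sigma\to0$ and then $\epsilon\to0$. ∎

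Adaptivity without randomisation saves nothing either.

**Proposition 8.** *A deterministic method that succeeds on all admissible classifiers makes at least $pk$ queries on one of them.*

*Proof.* An adversary maintains a set $T$ of features and a polynomial $P$ that has coefficients in $(-1,1)$ and agrees with all answers so far. The invariants are

$$T=\{i:g_i=0\},\qquad U\cap\mathbb R^T=\{0\},\qquad\dim U\ge k-|T|.$$

Initially $P=0$. By the second invariant, the queries and the functionals $g_i$, $i\in T$, are jointly linearly independent. So the adversary can give these $g_i$ any sufficiently small values through a small change of $P$ that preserves all earlier answers and all other signs of $g$.

If a new query preserves the second invariant, the adversary answers according to $P$. Otherwise $\dim U$ grows by one, and $U\cap\mathbb R^T$ becomes a line spanned by some $u$. The adversary picks $i$ with $u_i\ne0$. Before answering, it changes $P$ so that $g_i\ne0$ while the other $g_l$, $l\in T$, stay zero. Removing $i$ from $T$ restores the invariants.

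If the method stops with $T\ne\emptyset$, then two admissible classifiers with opposite signs on $T$ agree with all answers, and the method fails on one of them. So at the end $T=\emptyset$, $P$ is admissible and $j=k$. Proposition 1 gives $N\ge pk$. ∎

### 4.6 Beyond Admissible Classifiers

The bound on the coefficients can be replaced by one extra query. Let $\|P\|$ be the largest absolute coefficient, and let $z$ be uniform in $K_1$. For every $\delta>0$ there is $M=M(k,p,\delta)$ such that $\Pr[\|P\|<M|P(z)|]\ge1-\delta$ for all $P\ne0$. Otherwise, compactness would give a polynomial of norm one that vanishes on a set of positive measure. Running Record-scoring on $P/(M|P(z)|)$ shows that (7) also holds for unbounded coefficients.

Vanishing partial derivatives change the logarithmic term by at most a constant factor when $p\ge2$.

**Proposition 9.** *There is a method that succeeds almost surely for every $P$ with coefficients in $(-1,1)$, including those with some $g_i=0$, and uses at most $k+p-1+2p\lceil\log_2k\rceil$ queries in expectation.*

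*Proof.* Order the features randomly and resolve the first. Round $b\ge1$ treats the positions from $2^{b-1}+1$ to $\min(2^b,k)$. Choose $h\le1$ such that every earlier non-zero $g_i$ has $|g_i|>3ph$. This is possible because each earlier $g_i$ is either known exactly or, having passed, is bounded away from zero by (2). Test each feature of the round at step $h$.

Suppose that $s$ of the failing features have $g_i\ne0$. Compute directional derivatives along independent standard Gaussian directions supported on the failing features, at $p$ queries each. Stop when the $n$ equations obtained have a solution with fewer than $n$ non-zero entries. This happens by $n=s+1$.

The solution is almost surely correct. A set of fewer than $n$ columns that omits part of the true support almost surely does not span the right-hand side. A set of fewer than $n$ columns that contains the true support is almost surely linearly independent.

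Rank the features by increasing $|g_i|$, with zeros last and ties broken in a fixed way. By (2), a failing feature with $g_i\ne0$ ranks before all $2^{b-1}$ features of earlier rounds. For each position, this has probability $1/(2^{b-1}+1)$. So $\mathbb E s\le1$, and each round costs at most $2p$ queries in expectation beyond its tests. ∎

### 4.7 Summary

In the worst case, qualitative faithfulness requires query points that span the feature space, together with exact derivatives in $H_k$ directions on average. The first requirement costs $k$ queries, and the second costs $(p-1)H_k$ more. Record-scoring attains this total. Without randomisation or without adaptivity, the cost of guaranteed success rises to $pk$.

## 5 Quantitative Faithfulness

For comparison, we record that quantitative faithfulness allows no saving, even with adaptivity, randomisation and a large probability of failure.

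**Proposition 10.** *Quantitatively faithful scores can be computed with $pk$ queries. For every method and almost every admissible $P$, the probability of returning such scores after fewer than $pk$ queries is zero.*

*Proof.* Resolving every feature gives $g$. For the converse, fix the seed and consider a final answer sequence $y$ with $N<pk$. By Proposition 1, $U\ne\mathbb R^k$, so $g$ is a non-constant affine function on $A_y$. The output is therefore correct only on a null subset of $A_y$. By (1), the polynomials on which the method is correct with $N<pk$ form a null set. Fubini's theorem over the seed completes the proof. ∎

For fixed $p$ and large $k$, quantitative faithfulness thus costs a factor of $p-o(1)$ more than qualitative faithfulness.

## 6 Conclusions

We determined how far the cost of Gradient-scoring can be reduced while keeping the guarantees of [11], for black-box classifiers with polynomial logits. The optimal worst-case expected numbers of queries for almost sure success on admissible classifiers are as follows.

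| Methods | Qualitative | Quantitative |
|---|---|---|
| Deterministic | $pk$ | $pk$ |
| Non-adaptive, fixed budget | $pk$ | $pk$ |
| Adaptive and randomised | $k+(p-1)H_k$ | $pk$ |

For quadratic logits, symmetric differences of the logit are optimal in five of the six cases. In the sixth, almost half of their queries can be saved, and no more.

The bounds are worst-case statements about exact arithmetic. Like the definitions in [11], they require the correct sign however small a derivative is, and our hard classifiers have derivatives of very different magnitudes. If a positive lower bound on all $|g_i|$ is known, then $k$ queries suffice by (2). The optimal logarithmic term with vanishing derivatives remains open, as does the optimal cost for neural networks of a given size with non-polynomial activations.
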